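\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FL}{F_{\mathrm L}}
\newcommand{\GL}{G_{\mathrm L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{How much can nonlinear estimators gain?\\ Polling a DeGroot network with non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To estimate the average opinion of a society, a pollster must decide whom to ask and how to combine the answers. We study this problem for the noisy DeGroot model with stubborn agents on an undirected graph. When the noise is not Gaussian, the best estimator is in general nonlinear and its error is not determined by covariances. Assuming that the standardized noise has finite Fisher information and finite fourth moment, we prove that, for every observed set, no estimator reduces the variance by more than a constant times the reduction of the best linear one. The constant depends only on these two quantities and on the ratio between the largest and the smallest product of degree and noise variance. When these products are all equal, greedy selection followed by a linear estimate is a constant-factor approximation over all sets and all estimators. On large tori with identically distributed noise, linear estimation is asymptotically optimal in dimensions one and two whenever a vanishing fraction of the agents is observed or stubborn. In higher dimensions this fails for every non-Gaussian law in our class, already with one stubborn agent. Finite Fisher information is necessary for the constant factor, and the fourth moment cannot be replaced by a lower one.
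\end{abstract}

\section{Introduction}
Opinions in a social network are correlated, so a few well chosen respondents can reveal much about the average opinion $Y$. Raineri, Como and Fagnani \cite{RCF} pose the resulting selection problem for a DeGroot model \cite{DeGroot} with stubborn agents and independent noise of arbitrary distribution. They seek the set $\K$ of given size that maximizes the variance reduction $F(\K)=\Var(\E[Y|X_\K])$, where $X_\K$ collects the observed opinions. They derive a formula for $F$ from the covariance matrix, show that it is submodular, and obtain the greedy guarantee of \cite{NWF}. Related results were known for Gaussian fields \cite{MGS,MS} and for linear regression \cite{DK}.

That formula identifies $\E[Y|X_\K]$ with the best linear estimator \cite[Lemma 1]{RCF}. The identification is valid for Gaussian noise but is exceptional otherwise \cite{AVR}. In general the formula gives only the variance reduction $\FL(\K)$ of linear estimators. We show below that, for binary or uniform noise, $F/\FL$ can be arbitrarily large and the greedy choice arbitrarily poor. The problem posed in \cite{RCF} therefore requires a bound on what nonlinear estimators can gain.

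The available tools do not give such a bound directly. The Bayesian Cram\'er--Rao inequality shows that the optimal mean squared error is at least the linear one divided by the Fisher information of the standardized noise. This factor does not improve in large networks, and it does not control $F/\FL$. Approximate linearity of conditional expectations is known for \emph{most} projections of sufficiently low dimension \cite{HallLi,SL}, while here the network prescribes the projection and its dimension is arbitrary. Closest to our method are central limit theorems in Fisher information. Rates were obtained under a Poincar\'e inequality in \cite{ABBN,JB}, and under moment conditions for scalar i.i.d.\ sums in \cite{BCG}. Bubeck and Ganguly \cite{BG} extended \cite{ABBN} to a prescribed multidimensional projection, with an error expressed through the entries of the projection matrix. Their bound is the nearest precedent of our Proposition~\ref{prop:gap}. It needs a Poincar\'e inequality, and hence exponential tails and connected support.

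We prove three results for noise with finite Fisher information and finite fourth moment. First, $F/\FL$ is bounded, with no dependence on the size of the network or of the poll (Theorem~\ref{th:F}). For \emph{reversible} models, in which noise variances are inversely proportional to degrees, this gives the greedy algorithm a guarantee for the original problem. Second, in reversible models the gain of nonlinear estimation is at most a constant times the error caused by a single round of noise (Theorem~\ref{th:G}). Third, on tori the Gaussian formula for the error is asymptotically distribution-free in the recurrent dimensions and not in the transient ones (Theorem~\ref{th:torus}). Two examples show why the hypotheses on the noise are needed.

\textbf{Notation.} A prime denotes transposition, $e_i$ is a coordinate vector, $\one$ is the all-one vector, and $[v]$ is the diagonal matrix with diagonal $v$. We write $v_\K$ and $C_{\K\K}$ for subvectors and submatrices, $|v|$ for the Euclidean norm, and $\|Z\|=(\E Z^2)^{1/2}$. For vectors and matrices, $\le$ is entrywise and $\preceq$ is the positive semidefinite order.

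\section{Model and Problem Formulation}
Let $\mc V$ be a finite set of agents and $W$ a symmetric nonnegative weight matrix, with self-loops allowed. Let $w_i=\sum_jW_{ij}>0$ and $P=[w]^{-1}W$. The agents in a nonempty, globally reachable set $\mc S$ are stubborn and hold deterministic opinions $u$. The $n$ regular agents in $\mc R=\mc V\setminus\mc S$ follow
\[
X(t+1)=AX(t)+Bu+V(t+1),\qquad A=P_{\mc R\mc R},\quad B=P_{\mc R\mc S}.
\]
The variables $V_i(t)$ are independent and centered, with variance $\sigma_i^2>0$. Their laws may depend on $i$ but not on $t$. Since $A$ is Schur stable, the equilibrium opinion vector is
\begin{equation}\label{eq:series}
X=\E X+\sum_{t\ge0}A^t[\sigma]\xi_t ,
\end{equation}
where the entries $\xi_{it}$ of the vectors $\xi_t$ are independent copies of the variables $V_i(1)/\sigma_i$. Means play no role, so we take $\E X=0$. Let $C$ be the covariance matrix of $X$ and let $Y=\one'X/n$.

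For $\K\subseteq\mc R$, the minimal mean squared error and the variance reduction are
\[
G(\K)=\min_{g}\E[(Y-g(X_\K))^2],\qquad F(\K)=\Var(Y)-G(\K),
\]
with $g$ ranging over all measurable functions. The problem is to maximize $F(\K)$ subject to $|\K|=s$. Restricting $g$ to linear functions defines $\GL(\K)$ and $\FL(\K)$. The best linear estimator is $\alpha'X$, where $\alpha_\K=(C_{\K\K})^{-1}(C\one/n)_\K$ and $\alpha$ vanishes outside $\K$. The \emph{nonlinear gain} is
\begin{equation}\label{eq:gain}
F(\K)-\FL(\K)=\GL(\K)-G(\K)=\big\|\E[Y-\alpha'X\,|\,X_\K]\big\|^2 .
\end{equation}
Observed sets are nonempty unless stated otherwise.

The Fisher information of a law is $\int \dot f^2/f$ if the law has an absolutely continuous density $f$ with derivative $\dot f$, and is $+\infty$ otherwise.

\begin{assumption}\label{as}
Every $\xi_{it}$ has Fisher information at most $J$ and fourth moment at most $\mu$, with $J,\mu<\infty$. We set
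\[
\Lambda=64J^2\mu .
\]
\end{assumption}

Necessarily $J,\mu\ge1$. The assumption covers Laplace and logistic noise, finite Gaussian mixtures, and Student laws with more than four degrees of freedom. It also allows densities with bounded or disconnected support. Finally, let
\[
\kappa=\frac{\max_{i\in\mc R}w_i\sigma_i^2}{\min_{i\in\mc R}w_i\sigma_i^2},
\]
and call the model \emph{reversible} if $\kappa=1$. This holds for equal variances on a regular graph. It also holds on any unweighted graph if each agent averages messages carrying independent errors of equal variance.

\begin{remark}
In a reversible model $C=(I-A^2)^{-1}[\sigma]^2$. A closed form of this kind underlies \cite{RCF}, and it does not hold for arbitrary variances. For two agents with $A_{12}=A_{21}=a>0$ and no self-loops, $C_{11}=(\sigma_1^2+a^2\sigma_2^2)/(1-a^4)$, which equals $\sigma_1^2/(1-a^2)$ only if $\sigma_1=\sigma_2$.
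\end{remark}

\section{Preliminary Results}
The three propositions of this section are proved in the Appendix. Fix $\K$. By \eqref{eq:series}, the error of the linear estimator is
\[
Y-\alpha'X=\sum_{i,t}r_{it}\xi_{it},\qquad r_{it}=\sigma_i\,(\one/n-\alpha)'A^te_i .
\]
The \emph{leverage} of $\xi_{it}$ is the fraction of its variance explained by linear regression on $X_\K$:
\[
\ell_{it}=\sigma_i^2\,(A^te_i)_\K'(C_{\K\K})^{-1}(A^te_i)_\K\in[0,1].
\]

\begin{proposition}\label{prop:gap}
Under Assumption~\ref{as}, and for any Schur stable matrix $A$ in \eqref{eq:series},
\[
F(\K)-\FL(\K)\le\Lambda\sum_{i\in\mc R}\sum_{t\ge0}r_{it}^2\,\ell_{it}.
\]
\end{proposition}

The right-hand side involves second moments only. To bound it we use the symmetry of $W$. Rescaling $W$ leaves the dynamics unchanged, so we assume from now on that $\lambda_i:=w_i\sigma_i^2\in[1,\kappa]$. Define, on $\mc R$,
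\[
M=[w]^{1/2}A[w]^{-1/2},\qquad Q=M^2,\qquad \Gamma=(I-Q)^{-1},\qquad c_i=\frac1{n\sqrt{w_i}}.
\]
The matrix $M$ is symmetric and nonnegative, with spectral norm less than one. With $Z=[w]^{1/2}X$ we have
\begin{equation}\label{eq:Z}
Z=\sum_{t\ge0}M^t[\lambda]^{1/2}\xi_t,\qquad Y=c'Z.
\end{equation}
In a reversible model, $\Gamma$ is the covariance matrix of $Z$.

Give a walk $\gamma=(\gamma_0,\dots,\gamma_h)$ in $\mc R$ the weight $c_{\gamma_0}M_{\gamma_0\gamma_1}\cdots M_{\gamma_{h-1}\gamma_h}$. Let $m(\gamma)$ be the least $m$ with $\gamma_{2m}\in\K$, or $\infty$ if there is none. Let $\nu^m_k$ be the total weight of the walks of length $2m$ that end at $k$ and have $m(\gamma)=m$. Set
\[
\nu=\sum_{m\ge0}\nu^m,\qquad F_0=\nu'\Gamma\nu=\sum_{h\ge0}\nu'Q^h\nu .
\]
The vector $\nu$ is nonnegative and supported on $\K$. The next statement is a version of the walk expansion in \cite{RCF}; see also \cite{MGS}.

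\begin{proposition}\label{prop:walk}
The vector $\Gamma(c-\nu)$ is nonnegative and vanishes on $\K$. In a reversible model, the best linear estimator is $\nu'Z$, one has $\FL(\K)=F_0$, and $\FL$ is nondecreasing and submodular.
\end{proposition}

For $v\in\mathbb R^{\mc R}$, define
\[
\mc L(v)=\sum_{i,t}(M^tv)_i^2\,\ell^0_{it},\qquad \ell^0_{it}=(M^te_i)_\K'(\Gamma_{\K\K})^{-1}(M^te_i)_\K .
\]

\begin{proposition}\label{prop:lev}
The following bounds hold:
\begin{itemize}
\item[(i)] $\mc L(v)\le8|v|^2$ for every $v$;
\item[(ii)] $\mc L(c)\le F_0$;
\item[(iii)] $\displaystyle\mc L(c)\le64\sum_{h\ge0}\frac{\nu'Q^h\nu}{h+1}$.
\end{itemize}
\end{proposition}

\section{Main Results}
We first compare the two variance reductions. Let
\[
\eta(\K)=\min_{k\in\K}\frac{\Var(X_k)}{\sigma_k^2}\ \ge1 .
\]
This number is large when every respondent's opinion accumulates many rounds of noise. For instance, $\eta(\K)\ge1/(2\varepsilon)$ if $P_{kk}\ge1-\varepsilon$ for all $k\in\K$.

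\begin{theorem}\label{th:F}
Let Assumption~\ref{as} hold and let $\K\subseteq\mc R$. Then:
\begin{itemize}
\item[(i)] $\FL(\K)\le F(\K)\le(1+4\kappa^3\Lambda)\,\FL(\K)$;
\item[(ii)] if the model is reversible,
\[
F(\K)\le\Big(1+272\,\Lambda\,\frac{1+\log\eta(\K)}{\eta(\K)}\Big)\FL(\K).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The covariance matrix of $Z$ is $\tilde C=\sum_tM^t[\lambda]M^t$. It satisfies $\Gamma\preceq\tilde C\preceq\kappa\Gamma$ and $\tilde C\ge\Gamma$. Proposition~\ref{prop:walk} gives $\nu'\Gamma c=F_0$, and both $\nu$ and $c$ are nonnegative. Regressing $Y$ on $\nu'Z$ therefore yields
\[
\FL(\K)\ge\frac{(\nu'\tilde Cc)^2}{\nu'\tilde C\nu}\ge\frac{F_0}{\kappa}.
\]
Moreover, $\ell_{it}=\lambda_i(M^te_i)_\K'(\tilde C_{\K\K})^{-1}(M^te_i)_\K\le\kappa\ell^0_{it}$.

By \eqref{eq:Z}, $r_{it}=\sqrt{\lambda_i}(M^tc)_i-b_{it}$, where $b_{it}$ is the coefficient of $\xi_{it}$ in $\alpha'X$. Since $\sum b_{it}^2=\FL(\K)$ and $\ell_{it}\le1$, Proposition~\ref{prop:lev}(ii) gives
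\[
\sum_{i,t}r_{it}^2\ell_{it}\le2\kappa^2\mc L(c)+2\FL(\K)\le4\kappa^3\FL(\K).
\]
Now apply Proposition~\ref{prop:gap}.

(ii) Write $\eta=\eta(\K)=\min_{k\in\K}\Gamma_{kk}$. As $\nu$ and $\Gamma$ are nonnegative, $F_0\ge\eta|\nu|^2$. The numbers $\nu'Q^h\nu$ thus lie in $[0,F_0/\eta]$, and their sum is $F_0$. Separating the terms with $h+1\le\eta$ from the others,
\[
\sum_{h\ge0}\frac{\nu'Q^h\nu}{h+1}\le\frac{F_0}{\eta}(1+\log\eta)+\frac{F_0}{\eta}.
\]
Parts (i) and (iii) of Proposition~\ref{prop:lev} now give
\[
\sum_{i,t}r_{it}^2\ell_{it}=\mc L(c-\nu)\le2\mc L(c)+2\mc L(\nu)\le\big(128(2+\log\eta)+16\big)\frac{F_0}{\eta},
\]
and Proposition~\ref{prop:gap} completes the proof.
\end{proof}

When the poll explains most of the variance, the residual error is the more sensitive measure. Define
\[
D(\K)=\sum_{i\in\mc R}\sigma_i^2\Big(\frac1n-\alpha_i\Big)^2,\qquad N(T)=\min_{i\in\mc R}\sum_{t=0}^{T-1}(P^{2t})_{ii}.
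\]
The quantity $D(\K)$ is the part of $\GL(\K)$ caused by the latest round of noise. The quantity $N(T)$ counts expected returns of the random walk on the whole graph, without absorption at stubborn agents.

\begin{theorem}\label{th:G}
Let the model be reversible, let Assumption~\ref{as} hold, and let $\K\subseteq\mc R$. Then:
\begin{itemize}
\item[(i)] $\GL(\K)-8\Lambda D(\K)\le G(\K)\le\GL(\K)$;
\item[(ii)] for every integer $T$ with $1\le T\le n^2\GL(\K)/\sum_i\sigma_i^2$,
\[
G(\K)\ge\Big(1-\frac{40\Lambda}{N(T)}\Big)\GL(\K).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $\sum r_{it}^2\ell_{it}=\mc L(c-\nu)$ and $D(\K)=|c-\nu|^2$. Apply Propositions~\ref{prop:gap} and~\ref{prop:lev}(i).

(ii) Write $\GL=\GL(\K)$ and let $y=\Gamma(c-\nu)$, so that $y\ge0$ and $\GL=y'(I-M^2)y$. Extend $y$, $c$ and $\nu$ by zero to $\mc V$, and let $\bar M=[w]^{1/2}P[w]^{-1/2}$ on $\mc V$. The matrix $\bar M$ is nonnegative and has $M$ as a principal submatrix. Hence
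\[
(I-\bar M^2)y=c-\bar\nu\quad\text{for some }\bar\nu\ge\nu,\qquad y'(I-\bar M^2)y\le\GL .
\]
Since $\bar M$ is symmetric with spectrum in $[-1,1]$,
\[
\sum_{t\ge0}|\bar M^t(c-\bar\nu)|^2=\sum_{t\ge0}y'\bar M^{2t}(I-\bar M^2)^2y=y'(I-\bar M^2)y\le\GL .
\]
The hypothesis on $T$ reads $T|c|^2\le\GL$. Using $(\bar M^{2t})_{ii}=(P^{2t})_{ii}$ and nonnegativity, we get
\[
N(T)|\nu|^2\le\sum_{t<T}|\bar M^t\bar\nu|^2\le2\GL+2T|c|^2\le4\GL .
\]
Also $|c|^2\le\GL/T\le\GL/N(T)$. Therefore $D(\K)\le|c|^2+|\nu|^2\le5\GL/N(T)$, and (i) applies.
\end{proof}

Part (ii) makes the nonlinear gain negligible when $N(T)$ is large, which is a recurrence property of the graph. On tori, the conclusion fails as soon as recurrence does.

\begin{theorem}\label{th:torus}
Let the graph be the unweighted torus $(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$, and let all regular agents have the same noise law, satisfying Assumption~\ref{as}.
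\begin{itemize}
\item[(i)] For all $\mc S$ and $\K$ with $\varepsilon:=|\K\cup\mc S|/n\le1/8$,
\[
0\le1-\frac{G(\K)}{\GL(\K)}\le
\begin{cases}O(\Lambda\sqrt\varepsilon)&\text{if }d=1,\\ O(\Lambda/\log(1/\varepsilon))&\text{if }d=2,\end{cases}
\]
with absolute implied constants.
\item[(ii)] Fix $d\ge3$, $s\ge1$ and a non-Gaussian noise law, and let $|\mc S|=1$. Then
\[
\limsup_{L\to\infty}\ \frac{\min_{|\K|=s}G(\K)}{\min_{|\K|=s}\GL(\K)}<1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Normalize $\sigma_i=w_i=1$, so that $M=A$, $c=\one/n$ and $\alpha=\nu$. Let $y$ be the indicator vector of $\mc R\setminus\K$. Then $y'(I-A^2)y$ is the sum, over starting points in $\mc R\setminus\K$, of the probability that the walk is in $\mc S$ after one step or in $\K\cup\mc S$ after two. As $P$ is doubly stochastic, this is at most $2|\K\cup\mc S|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
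\GL(\K)\ge\frac{((c-\nu)'y)^2}{y'(I-A^2)y}\ge\frac{(1-|\K|/n)^2}{2|\K\cup\mc S|}.
\end{equation}
This also holds for $\K=\emptyset$.

(i) By \eqref{eq:lower}, $T=\lfloor n\GL(\K)\rfloor\ge1/(4\varepsilon)$. Return probabilities on the torus are at least those on $\mathbb Z^d$, which have order $(t+1)^{-d/2}$ at time $2t$. So $N(T)$ is at least a constant times $\sqrt T$ if $d=1$, and at least a constant times $1+\log T$ if $d=2$. Apply Theorem~\ref{th:G}(ii).

(ii) We have $\Var(X_i)\le((I-A)^{-1})_{ii}$. The right-hand side is $2d$ times the effective resistance, with unit conductances, between $i$ and the stubborn agent. For $d\ge3$ it is bounded by a constant $H$ independent of $i$ and $L$ \cite[Ch.~9--10]{LP}. Together with \eqref{eq:lower}, this gives $1/2\le\Var(Y)\le H$.

Let $\K$ minimize $\GL$ among sets of size $s$, and put $\hat Y=\alpha'X$ and $v=\Var(\hat Y)=\FL(\K)$. Some agent has $\E[YX_i]\ge\Var(Y)$, so $1/(4H)\le v\le H$. Let $\alpha_k$ be the largest entry of $\alpha\ge0$. Since $\alpha_k^2\le v\le Hs^2\alpha_k^2$, it is bounded away from $0$ and $\infty$. As $\GL(\K)\le H$, it suffices to show that the gain \eqref{eq:gain} of $\K$ has positive lower limit.

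Suppose instead that the gain tends to zero along a subsequence. Write $Y=\sum_ja_j\xi_j$ and $\hat Y=\sum_jb_j\xi_j$, where $j=(i,t)$. Then $0\le a_j\le1/n$ and $\sum a_jb_j=\sum b_j^2=v$. For fixed real $\theta$, Taylor expansion in $\xi_j$ gives
\[
\E[\xi_je^{\mathrm i\theta\hat Y}]=\mathrm i\theta b_j\,\E e^{\mathrm i\theta\hat Y}+O(b_j^2),
\]
uniformly in $j$ and $L$. Multiplying by $a_j$ and summing,
\[
\E[Ye^{\mathrm i\theta\hat Y}]=\mathrm i\theta v\,\E e^{\mathrm i\theta\hat Y}+O(1/n).
\]
By \eqref{eq:gain}, replacing $Y$ by $\hat Y$ changes the left-hand side by $o(1)$.

Pass to a further subsequence along which $v$, $\alpha_k$ and the law of $\hat Y-\alpha_k\xi_{k0}$ converge. Second moments are bounded, so the characteristic function $\phi$ of the limit of $\hat Y$ satisfies $\dot\phi(\theta)=-\theta\phi(\theta)\lim v$. The limit is therefore Gaussian. It is also the sum of a nonzero multiple of a noise variable and an independent variable. By Cram\'er's theorem \cite{Cramer}, independent summands of a Gaussian variable are Gaussian. This contradicts the hypothesis on the noise.
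\end{proof}

\section{Greedy Algorithm Performance}
The greedy algorithm of \cite{RCF} starts from $\K_0=\emptyset$ and obtains $\K_{t}$ from $\K_{t-1}$ by adding an agent that maximizes $\FL$. It uses only $W$ and $\sigma$. We can now compare it with a pollster who knows the noise laws and optimizes over all sets and all estimators.

\begin{corollary}\label{cor:greedy}
Let the model be reversible, let Assumption~\ref{as} hold, and let $\eta=\eta(\mc R)$. For every $1\le s\le n$,
\[
F(\K_s)\ge\FL(\K_s)\ge\frac{1-1/e}{1+\Lambda\min\{4,\ 272(1+\log\eta)/\eta\}}\ \max_{|\K|=s}F(\K).
\]
\end{corollary}

\begin{proof}
For a nondecreasing submodular function vanishing at $\emptyset$, greedy selection attains a fraction $1-1/e$ of the maximum \cite{NWF}. By Proposition~\ref{prop:walk}, this applies to $\FL$. Now use Theorem~\ref{th:F} at a maximizer of $F$, noting that $(1+\log x)/x$ decreases for $x\ge1$.
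\end{proof}

For fixed $J$ and $\mu$, the ratio tends to $1-1/e$ as $\eta\to\infty$. The next two examples concern the two parts of Assumption~\ref{as}.

\begin{example}[Finite Fisher information is necessary]\label{ex:fisher}
Give all agents the law of a centered variable $\xi$ with unit variance, finite fourth moment, and Fisher information $J_\xi\in[1,\infty]$. Let $W_{ij}=\beta/n$ for all $i,j\in\mc R$, with $0<\beta<1$, and link each regular agent to a stubborn one with weight $1-\beta$. The model is reversible, and
\[
X_1=\xi_{10}+\beta Y_-,\qquad Y=\frac1n\sum_i\xi_{i0}+\beta Y_- .
\]
Here $Y_-$ is the previous average. It is independent of $\xi_0$ and has variance $v/n$, where $v=1/(1-\beta^2)$. Hence $\E[YX_1]=v/n$ and $n^2\FL(\{1\})\to v^2$ as $n\to\infty$.

Let $g$ be continuously differentiable with compact support and $\E g(\xi)^2>0$. The variables $nY_-^2$ are bounded in $L^2$, so the mean value theorem gives
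\[
n\,\E[Yg(X_1)]\to\E[\xi g(\xi)]+\beta^2v\,\E\dot g(\xi).
\]
Since $F(\{1\})\ge\E[Yg(X_1)]^2/\E g(X_1)^2$,
\[
\liminf_{n\to\infty}\frac{F(\{1\})}{\FL(\{1\})}\ge\frac{\big((1-\beta^2)\E[\xi g(\xi)]+\beta^2\E\dot g(\xi)\big)^2}{\E g(\xi)^2}.
\]
The supremum of $(\E\dot g(\xi))^2/\E g(\xi)^2$ over such $g$ equals $J_\xi$, whether finite or not \cite[Theorem~4.2]{Huber}. Letting $\beta\to1$, the ratio $F/\FL$ can thus exceed any number below $J_\xi$.

Now add an agent $0$ linked only to the stubborn agent, with $w_0=\sigma_0^{-2}$. Its opinion is independent of all others, so $F(\{0\})=\FL(\{0\})$. Choose $\sigma_0$ so that this value slightly exceeds $\FL(\{1\})$. For $s=1$ the greedy algorithm selects agent $0$, so its worst-case approximation ratio is at most $1/J_\xi$.

Combined with Corollary~\ref{cor:greedy}, this gives a characterization. \emph{For a common standardized noise law with finite fourth moment, the greedy algorithm has a constant ratio over all reversible models if and only if the law has finite Fisher information.} Binary and uniform noise fail this condition.
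\end{example}

\begin{example}[Lower moments do not suffice]
Take a path of three regular agents with $w=(\varepsilon^{-4},\varepsilon^{-2},1)$, $W_{12}=\varepsilon^{-2}/2$ and $W_{23}=1/2$, where $\varepsilon\le1/2$. The remaining weight goes to a stubborn agent, and $\sigma_i^2=1/w_i$. Then $M_{12}=M_{23}=\varepsilon/2$ and $c=(\varepsilon^2,\varepsilon,1)'/3$. Since $\Gamma_{12}=0$ and $\Gamma_{13}=O(\varepsilon^2)$, we have $\FL(\{1\})=O(\varepsilon^4)$.

Give agents $1$ and $3$ a symmetric standardized law with finite Fisher information, supported in some $[-b,b]$. Give agent $2$ a standardized Student law with $q\in(2,4)$ degrees of freedom. It has finite Fisher information and all moments of order below $q$. Fix $p\in(2,q)$ with $2q-p<4$.

Agents $1$ and $3$ contribute at most $2b$ to $|Z_1|$, and the contribution of agent $2$ has $L^p$ norm $O(\varepsilon)$. Let $g$ be the sign of $Z_1$ when $|Z_1|>3b$, and zero otherwise. Then $\E g^2=O(\varepsilon^p)$.

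The variable $g$ is nondecreasing in every $\xi_{it}$, so all $\E[\xi_{it}g]$ are nonnegative. The function $\E[g|\xi_{21}]$ is odd and nondecreasing, and exceeds $1/2$ once $\varepsilon\xi_{21}$ exceeds a suitable constant. Hence $\E[\xi_{21}g]=\Omega(\varepsilon^{q-1})$. All coefficients of $Y$ are nonnegative, and that of $\xi_{21}$ is at least $\varepsilon/6$. Therefore
\[
F(\{1\})\ge\E[Yg]^2/\E g^2=\Omega(\varepsilon^{2q-p}),
\]
and $F(\{1\})/\FL(\{1\})\to\infty$ as $\varepsilon\to0$. So Theorem~\ref{th:F}(i) fails if the fourth moment is replaced by any lower one.
\end{example}

\section{Conclusions}
For noise with finite Fisher information and finite fourth moment, covariances determine the value of a poll up to a factor that depends only on $J$, $\mu$ and $\kappa$. In reversible models this justifies greedy selection against all estimators. The linear error is moreover close to the optimal one when the random walk returns often before it meets an observed or stubborn agent.

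Several questions remain. For fixed $\kappa$ and $\mu$, our upper bound on $F/\FL$ has order $J^2$, while Example~\ref{ex:fisher} gives only $J$. We have not treated polls in which each respondent is chosen after seeing the previous answers. It would also be useful to know whether a constant factor holds for discrete noise when the answers have limited precision.

\appendix
\subsection{Proof of Proposition~\ref{prop:gap}}
We first treat finitely many noise variables.

\begin{lemma}\label{lem}
Let $\xi_1,\dots,\xi_N$ be independent and centered, with unit variance, Fisher information at most $J$, and fourth moment at most $\mu$. Let $\Pi$ be an orthogonal projection of $\mathbb R^N$ and let $\Pi r=0$. Then
\[
\big\|\E[r'\xi\,|\,\Pi\xi]\big\|^2\le\Lambda\sum_jr_j^2\,\Pi_{jj}.
\]
\end{lemma}

The idea is that a change in a variable of low leverage can be hidden from the observer by a small shift of the other variables. Infinitesimal moves of this kind are used in \cite{ABBN,BG}. We also use finite jumps, through an antisymmetric function of an exchangeable pair in the manner of Stein \cite{Stein}.

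\begin{proof}
Let $f_j$ be the density of $\xi_j$ and let $\rho_j=-\dot f_j(\xi_j)/f_j(\xi_j)$ be its score. We use the standard facts that $\E\rho_j=0$, that $\E[\xi_j\rho_j]=1$, and that $\sqrt{f_j}$ is locally absolutely continuous, with a derivative of squared $L^2$ norm $\|\rho_j\|^2/4\le J/4$.

Let $\E_i$ denote integration over $\xi_i$ alone, and let $\Delta_i=\mathrm{Id}-\E_i$. The $\Delta_i$ are commuting orthogonal projections of $L^2$. Define the norm
\[
\|R\|_{(j)}^2=\|R\|^2+\sum_{i\ne j}\|\Delta_iR\|^2 .
\]

\textbf{Step 1: reduction.} It suffices to find random variables $R_j$ such that
\[
\text{(a) } \E_jR_j=0,\qquad \text{(b) } \E[\xi_j-\rho_j-R_j\,|\,\Pi\xi]=0,\qquad \text{(c) } \|R_j\|_{(j)}^2\le\Lambda\Pi_{jj}.
\]
Indeed, a bounded function of $\Pi\xi$ is constant in the direction $r$. Its integral against the derivative of the joint density in that direction is therefore zero. This says that $\E[r'\rho|\Pi\xi]=0$, so by (b)
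\[
\E[r'\xi\,|\,\Pi\xi]=\E\Big[\sum_jr_jR_j\,\Big|\,\Pi\xi\Big].
\]
By (a), $R_j=\Delta_jR_j$, and hence $\E[R_iR_j]=\E[(\Delta_jR_i)(\Delta_iR_j)]$ for $i\ne j$. Thus
\[
2r_ir_j\E[R_iR_j]\le r_i^2\|\Delta_jR_i\|^2+r_j^2\|\Delta_iR_j\|^2 .
\]
Summing gives $\|\sum_jr_jR_j\|^2\le\sum_jr_j^2\|R_j\|_{(j)}^2$, and (c) yields the lemma.

If $\Pi_{jj}>1/2$, take $R_j=\xi_j-\rho_j$, for which $\|R_j\|^2_{(j)}\le J-1$. From now on, fix $j$ with $\Pi_{jj}\le1/2$.

\textbf{Step 2: construction.} Let $x=(\xi_i)_{i\ne j}$, with density $p$, and let $h_i=\Pi_{ij}/(1-\Pi_{jj})$ for $i\ne j$. Regard $x$ and $h$ as vectors of $\mathbb R^N$ with zero $j$th entry. Since $(I-\Pi)e_j=(1-\Pi_{jj})(e_j-h)$, we have $\Pi e_j=\Pi h$. Hence
\[
\Pi\xi=\Pi(x+\xi_jh),\qquad |h|^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le2\Pi_{jj}.
\]
For $a\ge0$ and $|z|\le a$, put
\[
p_a(x)=\min_{|u|\le a}p(x+uh),\qquad \theta_{a,z}(x)=\frac{p_a(x+zh)}{p(x)} .
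\]
We have $p_a(x+zh)\le p(x)$ everywhere, so $\theta_{a,z}\in[0,1]$ almost surely.

Let $\tilde\xi$ be an independent copy of $\xi_j$ and let $\zeta=(\xi_j-\tilde\xi)/2$. Write $\tilde\E$ for integration over $\tilde\xi$, and $\omega$ for the law of $|\zeta|$. Note that $\int2a^2\,d\omega=1$. Define
\[
T=\tilde\E\big[2\zeta\,\theta_{|\zeta|,\zeta}(x)\big],\qquad
U=\int a\int_{-a}^a\theta_{a,z}(x)\,dz\,d\omega(a),
\]
\[
R_j=\Delta_j(\xi_j-T)-\rho_j(1-U).
\]
As $U$ depends on $x$ only, (a) holds.

\textbf{Step 3: proof of (b).} We have
\[
\xi_j-\rho_j-R_j=T-\E_jT-\rho_jU .
\]
Every bounded function of $\Pi\xi$ has the form $g=\psi(x+\xi_jh)$ with $\psi$ bounded. Define the bounded function $\Psi_a(u)=\int p_a(y)\psi(y+uh)\,dy$. A change of variables shows that, for every real $v$,
\[
\E\big[\theta_{a,z}(x)\,\psi(x+vh)\big]=\Psi_a(v-z).
\]
Consequently
\[
\E[Tg]=\E\Big[(\xi_j-\tilde\xi)\,\Psi_{|\zeta|}\Big(\frac{\xi_j+\tilde\xi}2\Big)\Big]=0,
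\]
because exchanging $\xi_j$ and $\tilde\xi$ reverses the sign of the integrand.

Next, let $\varphi_a(z)=\E\Psi_a(\xi_j-z)=\int\Psi_a(u)f_j(u+z)\,du$. Since $\dot f_j$ is integrable, $\varphi_a$ is continuously differentiable, with $\dot\varphi_a(z)=-\E[\rho_j\Psi_a(\xi_j-z)]$. The law of $\zeta$ is symmetric, so $\E_jT=\int a(\theta_{a,a}-\theta_{a,-a})\,d\omega$. Therefore
\[
\E[(\E_jT)g]=\int a\big(\varphi_a(a)-\varphi_a(-a)\big)d\omega
=\int a\int_{-a}^a\dot\varphi_a(z)\,dz\,d\omega=-\E[\rho_jUg].
\]
This proves (b).

\textbf{Step 4: proof of (c).} We claim that
\begin{equation}\label{eq:theta}
\|1-\theta_{a,z}\|_{(j)}\le2a\,\delta,\qquad \delta:=\sqrt{2J}\,|h| .
\end{equation}
Let $\mc I=[z-a,z+a]$, which contains $0$, and let $L_i(u)=f_i(x_i+uh_i)/f_i(x_i)$. Then $\theta:=\theta_{a,z}=\min_{u\in\mc I}\prod_{i\ne j}L_i(u)$. With $\partial_h$ the derivative in the direction $h$,
\[
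1-\theta\le2(1-\sqrt\theta)\le\frac2{\sqrt{p(x)}}\int_{\mc I}\big|(\partial_h\sqrt p)(x+uh)\big|\,du .
\]
The scores are independent and centered, so $\int(\partial_h\sqrt p)^2\le J|h|^2/4$. Minkowski's inequality gives $\|1-\theta\|\le2a\sqrt J|h|$.

Let $\theta^{(i)}$ be defined like $\theta$ with the factor $L_i$ omitted. It does not depend on $x_i$, so $\|\Delta_i\theta\|\le\|\theta-\theta^{(i)}\|$. Both products equal $1$ at $u=0$, so capping them at $1$ does not change their minima. For $L,K\ge0$,
\[
|\min(1,LK)-\min(1,K)|\le1-\min(L,1/L)\le2|1-\sqrt L| ,
\]
where $1/0=\infty$. Hence $|\theta-\theta^{(i)}|\le2\max_{u\in\mc I}|1-\sqrt{L_i(u)}|$. The preceding integral estimate, applied to the single density $f_i$, gives $\|\Delta_i\theta\|\le2a\sqrt J|h_i|$. Summing squares proves \eqref{eq:theta}.

Now $\xi_j-T=\tilde\E[2\zeta(1-\theta_{|\zeta|,\zeta})]$. For a fixed value of $\xi_j$, its $(j)$-norm as a function of $x$ is at most $\tilde\E[4\zeta^2]\delta=(\xi_j^2+1)\delta$, by \eqref{eq:theta}. Therefore
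\[
\|\xi_j-T\|_{(j)}\le\sqrt{\mu+3}\,\delta .
\]
Similarly, using $\E(\xi_j-\tilde\xi)^2=2$ and $\E(\xi_j-\tilde\xi)^4\le2\mu+6$,
\[
\|1-U\|_{(j)}\le\delta\int4a^3\,d\omega=\frac\delta2\,\E|\xi_j-\tilde\xi|^3\le\sqrt{\mu+3}\,\delta .
\]
The operator $\Delta_j$ is a contraction for the $(j)$-norm, and $\rho_j$ is independent of $x$. Hence
\[
\|R_j\|_{(j)}^2\le(1+\sqrt J)^2(\mu+3)\,\delta^2\le4J\cdot4\mu\cdot4J\,\Pi_{jj}=\Lambda\Pi_{jj}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Truncate \eqref{eq:series} to $t<T$. The observed vector is then a linear image of finitely many noise variables. Let $\Pi$ be the orthogonal projection onto the row space of this map. The diagonal entries of $\Pi$ are the leverages of the truncated model, and its residual coefficients satisfy $\Pi r=0$. So \eqref{eq:gain} and Lemma~\ref{lem} prove the proposition for the truncated model.

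Let $T\to\infty$. The coefficients decay geometrically and all the covariance matrices dominate $[\sigma]^2$. Thus $\FL(\K)$ and $\sum r_{it}^2\ell_{it}$ are the limits of their truncated versions. Finally,
\[
F(\K)=\sup_g\big(2\E[Yg(X_\K)]-\E[g(X_\K)^2]\big),
\]
where the supremum can be restricted to bounded continuous $g$. Each term is the limit of its truncated version. Hence $F(\K)$ is at most the lower limit of the truncated variance reductions.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:walk} and~\ref{prop:lev}}
\begin{proof}[Proof of Proposition~\ref{prop:walk}]
The entry $(Q^tc)_l$ is the weight of all walks of length $2t$ ending at $l$. Those with $m(\gamma)\le t$ have weight $(\sum_{m\le t}Q^{t-m}\nu^m)_l$, and for $l\in\K$ there are no others. Summing over $t$ gives $\Gamma c\ge\Gamma\nu$, with equality on $\K$.

In a reversible model, the equalities on $\K$ are the normal equations for the regression of $c'Z$ on $Z_\K$. Thus $\FL(\K)=\nu'\Gamma\nu=c'\Gamma\nu$. The last expression is a sum of nonnegative terms, not depending on $\K$, over the walks of even length that visit $\K$ at an even time. It is a weighted coverage function of $\K$, and so it is nondecreasing and submodular.
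\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lev}]
For every vector $y$,
\begin{equation}\label{eq:dual}
y_\K'(\Gamma_{\K\K})^{-1}y_\K=\max_{\beta}\frac{(\beta'y)^2}{\beta'\Gamma\beta},
\end{equation}
where $\beta\ne0$ ranges over vectors supported on $\K$.

(i) Dropping the support constraint in \eqref{eq:dual} gives $\ell^0_{it}\le e_i'M^t(I-Q)M^te_i$. These bounds telescope, so $\sum_t\ell^0_{it}\le1$ and
\[
\mc L(v)\le\sum_i\sup_t(M^tv)_i^2 .
\]
We bound the right-hand side by Rota's argument \cite{Rota}. Let $(\chi_t)$ be the stationary Markov chain on $\mc V$ with transition matrix $P$ and law proportional to $w$. By reversibility,
\[
(P^{2t}f)(\chi_0)=\E\big[\,\E[f(\chi_0)\,|\,\chi_t,\chi_{t+1},\dots]\ \big|\ \chi_0\big].
\]
The inner expectations form a reverse martingale. Doob's $L^2$ inequality therefore gives
\[
\sum_iw_i\sup_t(P^{2t}f)_i^2\le4\sum_iw_if_i^2 .
\]
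Applying this to $f$ and to $Pf$ bounds the supremum over all powers of $P$, with constant $8$. Take $f_i=|v_i|/\sqrt{w_i}$ on $\mc R$ and $f=0$ on $\mc S$. Then $|(M^tv)_i|\le\sqrt{w_i}(P^tf)_i$, and (i) follows.

(ii) Since $\sum_{h\ge0}|Q^h\beta|^2\le\beta'\Gamma\beta$, equation \eqref{eq:dual} and the Cauchy--Schwarz inequality show that
\begin{equation}\label{eq:rep}
y_\K=\Big(\sum_hQ^hz_h\Big)_\K\quad\Longrightarrow\quad y_\K'(\Gamma_{\K\K})^{-1}y_\K\le\sum_h|z_h|^2 .
\end{equation}
We apply this to $y^{it}=(M^tc)_iM^te_i$, for which the quadratic form equals $(M^tc)_i^2\ell^0_{it}$. For $k\in\K$, the entry $y^{it}_k$ is the weight of the walks of length $2t$ with $\gamma_t=i$ and $\gamma_{2t}=k$. All of them have $m(\gamma)\le t$.

We cut each such walk at an even time $2\tau$ that precedes neither its midpoint nor its first even-time visit to $\K$. For each $m\le t$, choose a probability distribution $\pi_{t,m}$ on the integers $\tau$ with $\max(m,t/2)\le\tau\le t$. For $t/2\le\tau\le t$, let $z^{it\tau}_l$ be the sum of $\pi_{t,m(\gamma)}(\tau)$ times the weight of $\gamma$, over the walks of length $2\tau$ with $\gamma_t=i$, $m(\gamma)\le\tau$ and $\gamma_{2\tau}=l$. Then
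\[
y^{it}_\K=\Big(\sum_\tau Q^{t-\tau}z^{it\tau}\Big)_\K,\qquad
\sum_iz^{it\tau}=\sum_{m\le\tau}\pi_{t,m}(\tau)\,Q^{\tau-m}\nu^m .
\]
The vectors $z^{it\tau}$ are nonnegative, so $\sum_i|z^{it\tau}|^2\le|\sum_iz^{it\tau}|^2$. With \eqref{eq:rep}, this gives
\begin{equation}\label{eq:cut}
\mc L(c)\le\sum_{m_1,m_2}\ \sum_{\tau\ge\max(m_1,m_2)}(\nu^{m_1})'Q^{2\tau-m_1-m_2}\nu^{m_2}\ \sum_{t\ge\tau}\pi_{t,m_1}(\tau)\,\pi_{t,m_2}(\tau).
\end{equation}
For fixed $m_1$ and $m_2$, distinct values of $\tau$ give distinct exponents $h=2\tau-m_1-m_2$. If $\pi_{t,m}$ is the point mass at $t$, the innermost sum equals $1$. All terms are nonnegative, so $\mc L(c)\le\sum_h\nu'Q^h\nu=F_0$.

(iii) Take instead $\pi_{t,m}(\tau)$ proportional to $\tau-m+1$ on its allowed range. The corresponding values of $\tau-m+1$ include at least the upper half of $1,\dots,t-m+1$. Their sum is therefore at least $(t-m+1)^2/4$, and
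\[
\pi_{t,m}(\tau)\le\frac{4(\tau-m+1)}{(t-m+1)^2}.
\]
Let $p\le q$ be the two numbers $\tau-m_1+1$ and $\tau-m_2+1$, so that $2q\ge h+2$. The innermost sum in \eqref{eq:cut} is at most
\[
16\sum_{v\ge0}\frac{pq}{(v+p)^2(v+q)^2}\le\frac{16}q\sum_{v\ge0}\frac p{(v+p)^2}\le\frac{32}q\le\frac{64}{h+1}.
\]
Substituting this into \eqref{eq:cut} proves (iii).
\end{proof}

\end{document}
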